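# Unit Selection beyond Gain Equality: How Far Additional Data Can Move the Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In unit selection, a population is valued by its benefit function, the average payoff over its counterfactual response types. Li and Pearl bounded this function and showed that experimental data determine it when the payoffs satisfy gain equality. This paper asks how far additional data can move the experimental bounds when gain equality fails by at most $\sigma$. All variables take finitely many values, covariates are unaffected by the treatment, and no other structure is assumed.

Observational data move each bound by at most $\sigma(1-\max_xP(x))$, and this is sharp. A covariate that carries at most $I$ bits about the outcome under each single treatment moves each bound by at most $\sigma(I/2+O(1+I^{2/3}))$, however many treatments and outcomes there are. Examples attain $\sigma I/2$. With $m$ treatments, $n$ outcomes and $K$ covariate values, the largest possible move is $\sigma(\frac12\log_2N\pm O(1+\log\log N))$, where $N=\min\{m^2,n,K\}$.

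## 1 Introduction

A retailer choosing whom to send an offer, or a clinic choosing whom to enroll, cares about how each person would respond to every available action. Only one of these responses is ever seen. Li and Pearl [2019] attached a payoff to each response type and bounded the resulting benefit function, building on Tian and Pearl [2000]. They also found a condition on the payoffs alone, gain equality, under which the bounds coincide.

Later work has narrowed and extended these bounds. Covariates can narrow them [Li and Pearl, 2022a; Ji et al., 2023]. The benefit function has been extended to nonbinary variables [Li and Pearl, 2024], as have the bounds on probabilities of causation [Shu and Li, 2026; Shu et al., 2026]. Koch and Imai [2026] showed that the payoffs that are always identifiable are exactly those that are additive over the potential outcomes.

Less is known about the size of the possible improvement. In the binary case, Li and Pearl [2022b] computed the expected improvement from observational data, and Li et al. [2026, Theorem 22] showed that a small violation of gain equality gives approximate identification. Deja [2026] bounded the loss from coarsening a covariate by the square root of the discarded information, multiplied by a Lipschitz constant of the bound in question.

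Suppose that a company has tested many versions of its storefront and that the bounds are too wide for a decision. It can buy records of customers' free choices, or a detailed customer profile. The profile may say something different about the response to every version, so its total information can grow with the number of versions. Can its value grow in the same way?

We show that it cannot, once value is measured against the violation $\sigma$ of gain equality. The value is limited by the information about the outcome under a *single* treatment, which an experiment can measure. To leading order, each bit is worth at most $\sigma/2$, and this rate is attained. Observational data are worth at most $\sigma$ in total.

## 2 Preliminaries

Let $Y_x$ be the value that $Y$ would take if $X$ were set to $x$, and let $y_x$ abbreviate $Y_x=y$. Experimental data give $P(y_x|c)$ and observational data give $P(x,y|c)$. The characteristics $c$ define the population and are not affected by $X$. Logarithms have base 2, and all constants in $O(\cdot)$ are absolute.

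For binary $X$ and $Y$, let $\beta,\gamma,\theta,\delta$ be the payoffs for a complier, an always-taker, a never-taker and a defier. Equations (12) and (18) in the supplement to [Li and Pearl, 2019] express the benefit function as an experimentally identified term plus
$$(\beta+\delta-\gamma-\theta)\,P(y_x,y'_{x'}|c).$$
Gain equality says that this coefficient vanishes. In general, the bounds are at most $|\beta+\delta-\gamma-\theta|/2$ apart.

## 3 Counterfactual Formulation of the Value of Data

Let $X$ take values $x_1,\dots,x_m$ and let $Y$ take values $1,\dots,n$, with $m,n\ge2$. The response type of a unit is $R=(Y_{x_1},\dots,Y_{x_m})$. A benefit vector assigns a real payoff $\alpha(r)$ to each type, and the benefit function is
$$f(c)=\sum_r\alpha(r)P(R=r|c).$$
We fix $c$ and omit it from now on. A covariate $Z$ is a variable with finitely many values that is not a descendant of $X$. The joint distribution of $(R,X,Z)$ is unrestricted.

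Write $p_j(y)=P(Y_{x_j}=y)$. The tight experimental bounds $L=L(p)$ and $U=U(p)$ are the minimum and maximum of $E\alpha(R)$ over distributions with marginals $p$. Let $U_{\rm obs}$ be the tight upper bound when $P(X,Y)$ is also known. If the experiment records $Z$, it gives $p^z_j(y)=P(Y_{x_j}=y|z)$, and the tight upper bound becomes
$$U_Z=\sum_zP(z)\,U(p^z).$$

An *exchange* turns two types $r,s$ into types $r',s'$ by swapping their responses to some subset of the treatments.

**Definition (Gain defect).** The gain defect of $\alpha$ is
$$\sigma=\max\,|\alpha(r)+\alpha(s)-\alpha(r')-\alpha(s')|,$$
where the maximum is over all pairs of types and all exchanges.

In the binary case, the only nontrivial exchange turns a complier and a defier into an always-taker and a never-taker, or the reverse. Thus $\sigma=|\beta+\delta-\gamma-\theta|$. In general, $\sigma$ is the largest violation of gain equality among the binary problems obtained by dividing the treatments into two groups. Adding an A/B test score $\sum_jg_j(r_j)$ to $\alpha$ does not change it.

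## 4 Main Results

The results are stated for upper bounds. Replacing $\alpha$ by $-\alpha$ gives the same results for lower bounds. Proofs are in the appendix.

### 4.1 Observational Data

**Theorem 1.** *For every benefit vector and all compatible experimental and observational data,*
$$0\le U-U_{\rm obs}\le\sigma\Big(1-\max_jP(x_j)\Big).$$
*For every distribution of $X$, the second inequality is an equality for some population and some benefit vector with $\sigma=1$.*

### 4.2 Covariates with Few Values

Put $\kappa(t)=\frac12\log t+2\log\log t+A_1$, where $A_1$ is a sufficiently large absolute constant.

**Theorem 2.** *If a covariate $Z$ has at most $K\ge2$ values, then*
$$0\le U-U_Z\le\sigma\min\{\lceil\log m\rceil,\ \kappa(n),\ \kappa(K)\}.$$
*Conversely, given $m,n,K\ge2$, let $N=\min\{m^2,n,K\}$. There are a benefit vector with $\sigma>0$, a population and a covariate with at most $K$ values such that*
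$$U-U_Z\ge\sigma\left(\tfrac12\log N-2\log\log N-3\right).$$

To leading order, additional outcomes therefore enlarge the worst case until there are about $m^2$ of them.

### 4.3 Covariates with Limited Information

Our main result makes no reference to the number of treatments, outcomes or strata.

**Theorem 3.** *There is an absolute constant $A_2$ with the following property. Let $Z$ be a covariate, and let $I=\max_jI(Z;Y_{x_j})$ be its largest mutual information with one potential outcome. Then*
$$U-U_Z\le\sigma\left(\frac I2+A_2\,(1+I^{2/3})\right).$$
*For every positive integer value of $I$, there is an example with $\sigma>0$ and $U-U_Z=\sigma I/2$.*

Applying Theorem 1 within each stratum shows that observational data on $(X,Y,Z)$ add at most $\sigma$ to the upper estimates in Theorems 2 and 3.

**Corollary 4.** *Let $H$ be the largest of the Shannon entropies $H(Y_{x_j})$. Then*
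$$U-L\le\sigma\left(\frac H2+A_2\,(1+H^{2/3})\right),$$
*and the coefficient $1/2$ cannot be reduced.*

## 5 Examples

### 5.1 Responsive Customers

A company has $m=2^h$ storefronts and $n=2^h$ products, and it values customers whose purchases it can influence. Let $\alpha(r)$ be the entropy of the empirical distribution of $r_1,\dots,r_m$. For $h=1$, this is the benefit vector $(1,0,0,1)$.

If $\bar r$ is the pooled empirical distribution of $r$ and $s$, then
$$2H(\bar r)-2\le\alpha(r)+\alpha(s)\le2H(\bar r).$$
Exchanges preserve $\bar r$, so $\sigma\le2$. Exchanging half the responses of two different constant types shows that $\sigma=2$.

Suppose that all products are equally likely under each storefront. The constant types, in equal proportions, fit these data and have payoff $0$. The cyclic shifts of $(1,\dots,n)$ also fit and have payoff $h$. Hence $[L,U]=[0,h]$. For $h=6$, Theorem 1 shows that the bounds still contain $[2,4]$ after any observational study of $(X,Y)$.

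Now suppose that each customer always buys a favorite product $Z$. Recording $Z$ gives $U_Z=0$ and $I=H=h$. Thus $U-U_Z=\sigma I/2$ and $U-L=\sigma H/2$.

### 5.2 Customers Who Never Buy

Let outcome 1 mean no purchase. Put $\alpha(1,\dots,1)=1$ and $\alpha=0$ elsewhere. For any division of the treatments into two groups, $\alpha$ is a product of two indicators, and so $\sigma=1$.

Suppose that each customer has outcome 2 under exactly one storefront, has outcome 1 under the others, and freely chooses the former. Then $p_j(2)=P(x_j)$. Nesting the events $\{Y_{x_j}=2\}$ gives $U=1-\max_jP(x_j)$. The observational data show that everyone buys, so $U_{\rm obs}=0$. This is equality in Theorem 1.

Next let $P(x_j)=1/m$, and let $Z$ record the storefront to which the customer is receptive. Then $U-U_Z=1-1/m$, while $I\to0$ as $m\to\infty$. The constant term in Theorem 3 is therefore necessary.

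## 6 Discussion

For binary outcomes, $\alpha$ is an approximately modular set function. The theorem of Kalton and Roberts [1983] then gives $U-L=O(\sigma)$. Its constants were improved by Feige et al. [2017] and by Ho and Kania [2026], and Chierichetti et al. [2015] gave an $O(\sigma\log m)$ estimate in that setting. Corollary 4 extends the Kalton–Roberts theorem from two outcomes to any outcome distributions of bounded entropy, with the optimal leading dependence on the entropy.

Several ideas in the proofs are borrowed. Compressing sparse families through a graph of linear size comes from Kalton and Roberts. The use of entropy as a nearly additive function that is far from additive goes back to Ribe [1979]. The $\log m$ estimate uses recombination, as studied by Rabani et al. [1998], and truncating the information density is standard in channel resolvability [Han and Verdú, 1993]. To these we add a fractional butterfly network that yields the coefficient $1/2$ (Lemma 8), and a folding argument that replaces the number of values by mutual information (Lemma 10).

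The constants $A_1$ and $A_2$ are not optimized. For small problems, the useful numerical estimates are Theorem 1 and $\sigma\lceil\log m\rceil$. We do not know whether the terms $\log\log N$ and $I^{2/3}$ can be replaced by constants. Assumptions such as monotonicity can narrow the bounds further, although never by more than the width in Corollary 4.

## 7 Conclusion

The violation of gain equality limits the value of additional data for any finite number of treatments and outcomes. Observational data move a bound by at most $\sigma$. As $\Delta/\sigma$ grows, a covariate that moves a bound by $\Delta$ must carry at least $(2-o(1))\Delta/\sigma$ bits about the outcome under some single treatment, and the factor 2 is optimal.

## 8 Appendix

### 8.1 Proof of Theorem 1

The following lemma turns a dual solution into a new benefit vector.

**Lemma 5.** *For each treatment index $j$ and each label $k$ in a finite set, let $g_j^k$ be a real function of the outcome. Then*
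$$\tilde\alpha(k_1,\dots,k_m)=\max_r\Big[\alpha(r)-\sum_jg_j^{k_j}(r_j)\Big]$$
*has gain defect at most $\sigma$.*

*Proof.* Take two label vectors and their maximizing types, and apply the same exchange to the labels and to the types. The total of the $g$ terms is unchanged, and the total of the $\alpha$ terms falls by at most $\sigma$. So the total of $\tilde\alpha$ falls by at most $\sigma$. An exchange is its own inverse, which gives the other direction. □

*Proof of Theorem 1.* Put $o_j(y)=P(x_j,y)$. The bound $U_{\rm obs}$ maximizes $E\alpha(R)$ subject to
$$P(R_j=y,X=x_j)=o_j(y),\qquad P(R_j=y,X\ne x_j)=p_j(y)-o_j(y).$$
Linear programming duality gives functions $g_j^1,g_j^0$ such that
$$U_{\rm obs}=\sum_{j,y}\big[o_j(y)g_j^1(y)+(p_j(y)-o_j(y))g_j^0(y)\big],$$
$$\alpha(r)\le g_i^1(r_i)+\sum_{j\ne i}g_j^0(r_j)\quad\text{for all }r,i.$$
Form $\tilde\alpha$ as in Lemma 5, and regard it as a function of the set $S$ of indices with label 1. Then $\tilde\alpha(\{i\})\le0$. For $i\notin S$, the lemma gives $\tilde\alpha(S\cup\{i\})\le\tilde\alpha(S)-\tilde\alpha(\emptyset)+\sigma$. Induction from singletons yields
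$$\tilde\alpha(S)\le-(|S|-1)\,\tilde\alpha(\emptyset)+\sigma(|S|-1)^+,\tag{1}$$
which also holds for $S=\emptyset$.

Draw $R$ from a distribution attaining $U$. Given $R$, put each $j$ in $S$ with probability $o_j(R_j)/p_j(R_j)$. Then $P(j\in S,R_j=y)=o_j(y)$, so $P(j\in S)=P(x_j)$ and $E|S|=1$. By (1),
$$U-U_{\rm obs}\le E\tilde\alpha(S)\le\sigma E(|S|-1)^+=\sigma P(S=\emptyset)\le\sigma\big(1-\max_jP(x_j)\big).$$
Additional constraints cannot increase a maximum, so $U_{\rm obs}\le U$. Section 5.2 gives the case of equality. □

### 8.2 Proof of Theorem 2

An *array* is a tuple $u=(u_1,\dots,u_m)$ of columns in $\mathbb R^n$. Write $|u_j|$ for the $\ell_1$ norm, or *mass*, of a column, and put $\|u\|=\max_j|u_j|$. An array is *balanced* if every column sums to zero. We identify a type $r$ with the array of unit vectors $(e_{r_1},\dots,e_{r_m})$.

For a nonnegative array with $\|u\|\le1$, put $\bar u_j=u_j+(1-|u_j|)e_1$ and
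$$G(u)=E\alpha(R)-\alpha(1,\dots,1),\qquad\text{where the }R_j\sim\bar u_j\text{ are independent}.$$
Thus $G(0)=0$. Let $W=\max_p\,(U(p)-L(p))$. Two lists of $M$ such arrays with equal sums define two mixtures with the same marginals. Hence
$$\sum_{a=1}^Mu^a=\sum_{a=1}^Mv^a\quad\Longrightarrow\quad\sum_aG(u^a)-\sum_aG(v^a)\le MW.\tag{2}$$

**Lemma 6.** *If $u,v,u',v'$ are nonnegative arrays of norm at most 1 and $u+v=u'+v'$, then*
$$|G(u)+G(v)-G(u')-G(v')|\le\sigma.$$

*Proof.* Treat the columns independently. In column $j$, let $d=\bar u_j-\bar u'_j=\bar v'_j-\bar v_j$. Its positive and negative parts have a common mass $\lambda$, and they satisfy $d^+\le\bar u_j$ and $d^-\le\bar v_j$.

With probability $\lambda$, draw two responses from $d^+/\lambda$ and $d^-/\lambda$, and mark the column. Otherwise, draw them from $(\bar u_j-d^+)/(1-\lambda)$ and $(\bar v_j-d^-)/(1-\lambda)$. The two resulting types have the product distributions given by $\bar u$ and $\bar v$. After the marked columns are exchanged, they have those given by $\bar u'$ and $\bar v'$. Take expectations in the definition of $\sigma$. □

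The next lemma uses superconcentrators [Valiant, 1976; Pippenger, 1977]. For every $M$, there is a directed acyclic graph with $M$ inputs, $M$ outputs and $O(M)$ edges in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths.

**Lemma 7.** *Consider either only nonnegative arrays or only balanced arrays. Suppose that $\Psi(0)=0$ and*
$$|\Psi(u+v)-\Psi(u)-\Psi(v)|\le\eta\quad\text{whenever }|u_j|+|v_j|\le s\text{ for all }j.$$
*Let $u^1,\dots,u^M$ have norm at most $s$, and let targets $\tau_j^a\in[0,s]$ satisfy $\sum_a\tau_j^a=\sum_a|u_j^a|$ for each $j$. Then there are nonnegative matrices $T_j$ with $\sum_bT_j(a,b)=1$ such that the arrays given by $v_j^b=\sum_aT_j(a,b)u_j^a$ satisfy*
$$|v_j^b|\le\tau_j^b,\qquad\Big|\sum_a\Psi(u^a)-\sum_b\Psi(v^b)\Big|=O(\eta M).$$
*If the targets do not depend on $a$, then also $\sum_aT_j(a,b)\le2$.*

*Proof.* Assume $s>0$, and use one superconcentrator for all columns. Fix $j$. Position $a$ has excess $\varepsilon_a=(|u_j^a|-\tau_j^a)^+$ and deficit $d_a=(\tau_j^a-|u_j^a|)^+$.

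The point $(\varepsilon,d)/s$ lies in the polytope of points in $[0,1]^{2M}$ whose two halves have equal sums. A vertex of this polytope has at most one fractional coordinate, and the equation then rules out even one. So $(\varepsilon,d)/s$ is a convex combination of indicators of pairs of equally large sets.

Join each pair of sets by vertex-disjoint paths. If the pair has weight $\omega>0$, let its path from $a$ carry the vector $\omega s\,u_j^a/|u_j^a|$. Position $a$ then sends mass $\varepsilon_a$, the paths into position $b$ carry total mass $d_b$, and the paths through any vertex carry total mass at most $s$.

Let $v_j^b$ be what $b$ keeps plus what it receives. This defines $T_j$ and gives $|v_j^b|\le\tau_j^b$. If all targets equal $\tau$, every sender $a$ has $|u_j^a|>\tau\ge d_b$. The coefficients of the vectors received by $b$ then sum to at most 1, so $\sum_aT_j(a,b)\le2$.

Taking all columns together, each edge carries an array. At each vertex, the entering arrays and the leaving arrays have the same sum. Their totals of $\Psi$ therefore differ by at most $\eta$ times the number of arrays involved. On summing over the vertices, the edge terms cancel. Hence the totals of $\Psi$ over the sent arrays and over the received arrays differ by $O(\eta M)$. Splitting each $u^a$ and assembling each $v^b$ costs at most $2\eta M$ more. □

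**Lemma 8.** $W\le\sigma\min\{\lceil\log m\rceil,\kappa(n)\}$.

*Proof.* Choose distributions $\mu,\nu$ with common marginals $p$ such that $E_\mu\alpha-E_\nu\alpha=W$. This is a linear program over a rational polytope, so we may take $\mu$ and $\nu$ to be rational.

*The bound in $m$.* Give the treatments distinct binary names of length $d=\lceil\log m\rceil$, and put $\mu_0=\mu$. At step $t$, draw two independent types from $\mu_{t-1}$ and exchange the treatments whose $t$th bit is 1. Both resulting types have the same distribution $\mu_t$, and $|E_{\mu_t}\alpha-E_{\mu_{t-1}}\alpha|\le\sigma/2$. Under $\mu_t$, the groups of treatments defined by the first $t$ bits are independent. Thus $\mu_d$ is the product of the marginals. Starting from $\nu$ gives the same product, so $W\le d\sigma$.

*The bound in $n$.* Let $k$ be the least positive integer with $q:=2^k\ge(k+1)^4n$. Then $k\le\log n+4\log\log n+O(1)$. Draw independent types $R^a\sim\mu$ and $S^b\sim\nu$ for $a,b\in\{0,1\}^k$, and put
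$$h_j(a,b)=\mathbf 1[R_j^a=S_j^b]\,/\,p_j(R_j^a).$$
Given $R^a$ alone, or $S^b$ alone, this variable has mean 1. Its second moment is at most $n$. In particular, for fixed $j$, the variables belonging to distinct pairs $(a,b)$ are uncorrelated.

For $0\le t\le k$, a *rectangle of level $t$* is a set of pairs $(a,b)$ obtained by fixing the first $k-t$ bits of $a$ and the first $t$ bits of $b$. Each level has $q$ rectangles of $q$ pairs each. The load
$$\ell_j(Q)=\frac1q\sum_{(a,b)\in Q}h_j(a,b)$$
has mean 1 and variance at most $n/q$. Hence
$$E(\ell_j(Q)-1)^+\le\sqrt{n/q}\le(k+1)^{-2}.\tag{3}$$
Define
$$w_j(a,b)=\frac{h_j(a,b)}{q\,\max\{1,\ \max_{Q\ni(a,b)}\ell_j(Q)\}},\qquad u_j(Q)=\sum_{(a,b)\in Q}w_j(a,b)\,e_{R_j^a},$$
where the inner maximum runs over all levels. Then $\|u(Q)\|\le1$ for every rectangle.

Fix the first $k-t-1$ bits of $a$ and the first $t$ bits of $b$. The resulting set is a union of two rectangles of level $t$, and also of two rectangles of level $t+1$. There are $q/2$ such sets for each $t<k$. Applying Lemma 6 to all of them gives
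$$\Big|\sum_{Q\text{ of level }0}G(u(Q))-\sum_{Q\text{ of level }k}G(u(Q))\Big|\le\frac{kq\sigma}2.\tag{4}$$

A rectangle of level 0 fixes $a$, and its remainder $\hat R^a=R^a-u(Q)$ is nonnegative. A rectangle of level $k$ fixes $b$. Its remainder $\hat S^b=S^b-u(Q)$ is also nonnegative, because $w_j(a,b)>0$ forces $R_j^a=S_j^b$. The sum of $u(Q)$ is the same at every level, so $E\sum_a\hat R^a=E\sum_b\hat S^b$. Moreover,
$$\begin{aligned}
E\sum_a|\hat R_j^a|&=E\sum_{a,b}\Big(\frac{h_j(a,b)}q-w_j(a,b)\Big)\\
&\le E\sum_{Q:\,\ell_j(Q)>1}\ \sum_{(a,b)\in Q}\frac{h_j(a,b)}q\Big(1-\frac1{\ell_j(Q)}\Big)\\
&=E\sum_Q(\ell_j(Q)-1)^+\ \le\ \frac q{k+1},
\end{aligned}$$
where the last step uses (3).

Let $\hat R$ and $\hat S$ be the remainders at a uniformly random index. Their distributions are finite and rational, so we can represent them by lists of a common length $M$ divisible by $k+1$. The two lists have equal sums, and in each list every column has total mass at most $M/(k+1)$.

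By Lemma 6, Lemma 7 applies with $\Psi=G$, $s=1$ and $\eta=\sigma$. Use it to move each list into its first $M/(k+1)$ positions. This preserves the sums, so (2) gives
$$EG(\hat R)-EG(\hat S)\le O(\sigma)+\frac W{k+1}.$$
Splitting the remainder off each $R^a$ or $S^b$ costs at most $\sigma$, again by Lemma 6. Combining this with (4), taking expectations and dividing by $q$, we obtain
$$W\le\frac{k\sigma}2+O(\sigma)+\frac W{k+1}.$$
Therefore $W\le\sigma(k/2+O(1))\le\sigma\kappa(n)$, for a suitable $A_1$. □

*Proof of Theorem 2.* Mixing the optimal distributions of the strata shows that $L\le U_Z\le U$. The bounds in $m$ and $n$ follow from Lemma 8.

*The bound in $K$.* For each $z$, duality gives functions $g_j^z$ such that
$$\alpha(r)\le\sum_jg_j^z(r_j)\ \text{ for all }r,\qquad U(p^z)=\sum_{j,y}p_j^z(y)g_j^z(y).$$
The function $\tilde\alpha$ of Lemma 5 thus satisfies $\tilde\alpha(z,\dots,z)\le0$.

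Draw $R$ from a distribution attaining $U$. Given $R$, draw labels $Z_j$ with $P(Z_j=z|R)=P(z)p_j^z(R_j)/p_j(R_j)$. Each pair $(Z_j,R_j)$ has the distribution of $(Z,Y_{x_j})$, so
$$U-U_Z=E\Big[\alpha(R)-\sum_jg_j^{Z_j}(R_j)\Big]\le E\tilde\alpha(Z_1,\dots,Z_m)-E\tilde\alpha(Z,\dots,Z).$$
The two label vectors have the same marginals. Lemma 8, applied to $\tilde\alpha$, bounds the right side by $\sigma\kappa(K)$.

*The construction.* First take $n=K=m^2$. Put $\ell=\log m$ and $\Lambda=4\ell^2$, and assume that $m\ge4$ and $m>\Lambda$. We claim that there are permutations $\pi_1,\dots,\pi_m$ of the outcomes such that, for all sets $F,F'$ of at most $2m/\Lambda$ outcomes,
$$\#\{j:\pi_j(F)\cap F'\ne\emptyset\}<m/\ell.\tag{5}$$

Choose the permutations independently and uniformly. It suffices to consider sets of size $\lfloor2m/\Lambda\rfloor$, and there are at most $n^{4m/\Lambda}=2^{2m/\ell}$ pairs of them. For a fixed pair, each $j$ is counted with probability at most $|F||F'|/n\le4/\Lambda^2$. With $t=\lceil m/\ell\rceil$, the pair violates (5) with probability at most
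$$\binom mt\Big(\frac4{\Lambda^2}\Big)^t\le\Big(\frac e{4\ell^3}\Big)^t<2^{-2m/\ell}.$$
A union bound proves the claim.

Let $\phi(d)=\max\{0,d\log(d/\Lambda)\}$, with $\phi(0)=0$, and define
$$\alpha(r)=\frac1m\sum_y\phi\big(\#\{j:r_j=y\}\big)-\frac1m\sum_y\phi\big(\#\{j:\pi_j(r_j)=y\}\big).$$
An exchange preserves the pooled count $D$ of each value in each sum. By convexity, $\phi(d)+\phi(D-d)$ lies between $2\phi(D/2)$ and $\phi(D)$. This interval has length at most $D$, and it has length zero if $D\le\Lambda$.

Let $F$ and $F'$ be the values whose pooled counts exceed $\Lambda$ in the first and second sums. Both sets have size at most $2m/\Lambda$. An exchange changes $m(\alpha(r)+\alpha(s))$ by at most the total of these counts. There are $2m$ responses, and by (5) at most $2m/\ell$ of them are counted in both $F$ and $F'$. Hence $\sigma\le2(1+1/\ell)$.

For a constant type $(y,\dots,y)$, the first term of $\alpha$ equals $\log(m/\Lambda)$. By (5) with $F=\{y\}$, at most $m/\ell$ responses belong to values that contribute to the second term. So its payoff is at least $(1-1/\ell)\log(m/\Lambda)$. Symmetrically, each type $r^z=(\pi_1^{-1}(z),\dots,\pi_m^{-1}(z))$ has payoff at most $-(1-1/\ell)\log(m/\Lambda)$.

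Let $Z$ be uniform and let $R=r^Z$. Each stratum determines its type, while the overall marginals are also those of a uniformly random constant type. Thus $U>U_Z$, which forces $\sigma>0$, and
$$\frac{U-U_Z}\sigma\ge\frac{1-1/\ell}{1+1/\ell}\log\frac m\Lambda\ge\ell-2\log\ell-4.$$

For general $m,n,K$, apply this construction to $m'=\lfloor\sqrt N\rfloor$ treatments. Let the payoff ignore the other treatments and treat any additional outcomes as outcome 1. Since $\frac12\log N-1\le\log m'\le\frac12\log N$, the stated lower bound follows. If $m'<4$ or $m'\le4(\log m')^2$, the stated lower bound is negative and holds trivially. □

### 8.3 Proof of Theorem 3

We repeatedly average independent strata until they agree with the whole population. Different treatments may need very different numbers of averaging steps. The two lemmas below let us charge these steps to one common budget.

**Lemma 9.** *There is a positively homogeneous function $\Phi$ on balanced arrays, with $|\Phi(d)|\le\|d\|\max|\alpha|$, such that*
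$$|U(p')-U(p)-\Phi(p'-p)|=O(\sigma)\tag{6}$$
*for all experimental distributions $p,p'$, and, for all $K\ge2$,*
$$\Big|\Phi\Big(\sum_{i=1}^Kd^i\Big)-\sum_{i=1}^K\Phi(d^i)\Big|\le\sigma\Big(\frac{\kappa(K)}2+\kappa(2)\Big)\sum_{i=1}^K\|d^i\|.\tag{7}$$

*Proof.* Extend $U$ homogeneously to the cone of nonnegative arrays whose columns all have the same mass. On this cone, Theorem 2 says that
$$0\le U\Big(\sum_{i=1}^Ku^i\Big)-\sum_{i=1}^KU(u^i)\le\sigma\kappa(K)\sum_{i=1}^K\|u^i\|.\tag{8}$$
For balanced $d$, form $d_\oplus$ and $d_\ominus$ from its positive and negative parts by adding $\frac12(\|d\|-|d_j|)e_1$ to column $j$ of each. Both lie in the cone and have norm $\|d\|/2$. Define $\Phi(d)=U(d_\oplus)-U(d_\ominus)$. Homogeneity and the bound on $|\Phi|$ are immediate.

If $d=u-v$ with $u,v$ in the cone, then $u+d_\ominus=v+d_\oplus$ and $\|d\|/2\le\|u\|=\|v\|$. Applying (8) to both sums gives
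$$|U(u)-U(v)-\Phi(d)|\le2\sigma\kappa(2)\|u\|.\tag{9}$$
This proves (6).

For (7), take $u=\sum_id^i_\oplus$ and $v=\sum_id^i_\ominus$, so that $\|u\|=\frac12\sum_i\|d^i\|$. The two differences in (8) both lie in $[0,\sigma\kappa(K)\|u\|]$. Subtract them and use (9). □

A *block of depth $k$* is a finite list of maps $B$ from $\{0,1\}^k$ to balanced arrays. It has *profile* $\lambda=(\lambda_1,\dots,\lambda_m)$ if $|B(w)_j|\le\lambda_j$ for every map in the list, every $w$ and every $j$. Its *gap* is the average, over the list, of
$$\operatorname{avg}_w\Phi(B(w))-\Phi\big(\operatorname{avg}_wB(w)\big).$$

**Lemma 10.** *Let $B_1,\dots,B_M$ be blocks with depths $k_i\ge2$ and profiles $\lambda^i$. Suppose that $k_{i+1}\in\{k_i,2k_i\}$ and that $\sum_ik_i\lambda_j^i\le J$ for every $j$. Then*
$$\Big|\sum_i\operatorname{gap}(B_i)\Big|\le\sigma J\left(\frac14+O\Big(\frac{\log k_1}{k_1}+\sum_i\frac1{k_i}\Big)\right).$$

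*Proof.* We use two operations on blocks.

*Adding.* Two blocks of equal depth are added by listing all pointwise sums of a map from each. Their profiles $\lambda,\lambda'$ add. By (7) with $K=2$, their gaps add up to an error $O(\sigma\max_j(\lambda_j+\lambda'_j))$.

*Cutting.* A block of depth $2k$ is cut into two blocks of depth $k$. One lists the maps $w\mapsto\operatorname{avg}_{w'}B(w,w')$. The other lists the maps $w'\mapsto B(w,w')$, for all $w$. Both have the original profile, and their gaps sum exactly to the original gap.

Put $B_M^*=B_M$ and work downward. If $k_{i+1}=k_i$, form $B_i^*$ by adding $B_{i+1}^*$ to $B_i$. Otherwise, cut $B_{i+1}^*$ and add both parts to $B_i$. By induction, $B_i^*$ has depth $k_i$ and profile $\sum_{l\ge i}k_l\lambda^l/k_i$, whose entries are at most $J/k_i$. Hence
$$|\operatorname{gap}(B_i^*)-\operatorname{gap}(B_i)-\operatorname{gap}(B_{i+1}^*)|=O(\sigma J/k_i).$$
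Finally, homogeneity and (7) with $K=2^{k_1}$ give
$$|\operatorname{gap}(B_1^*)|\le\sigma\Big(\frac{k_1}4+O(\log k_1)\Big)\frac J{k_1}.$$
Summing these estimates proves the lemma. □

*Proof of Theorem 3.* The value $U(p)$ is continuous and piecewise linear, and mutual information is continuous. We may therefore assume that all $P(z)$ are rational. Put
$$\rho=\lceil(I+2)^{1/3}\rceil\ge2,\qquad k_{i+1}=\rho^2\,2^{\lfloor i/\rho\rfloor},\qquad t_i=k_1+\dots+k_i\qquad(i\ge0).$$
These choices give
$$\sum_{i\ge1}\frac1{k_i}=\frac2\rho,\qquad k_{i+1}\le\rho^2+\frac{t_i}\rho,\qquad t_i\ge i\rho^2.\tag{10}$$

*Step 1: the blocks.* Let $D_0$ list the arrays $p^z-p$ with frequencies $P(z)$. Its average is zero, and every column has mass at most $\lambda_j^1:=2$.

Given $D_{i-1}$, let $B_i$ list all ways of assigning a member of $D_{i-1}$ to each point of $\{0,1\}^{k_i}$. Let $\bar D_i$ list the averages of these maps, and let $\lambda_j^{i+1}$ be the average mass of column $j$ in $\bar D_i$.

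Obtain $D_i$ from $\bar D_i$ by Lemma 7, with $\Psi=\Phi$, $s=\max_j\lambda_j^i$ and constant targets $\lambda_j^{i+1}$. By (7), we may take $\eta=O(\sigma s)$. Then each $B_i$ has profile $\lambda^i$, and
$$\begin{aligned}
\operatorname{gap}(B_i)&=\operatorname{avg}\Phi(D_{i-1})-\operatorname{avg}\Phi(\bar D_i)\\
&=\operatorname{avg}\Phi(D_{i-1})-\operatorname{avg}\Phi(D_i)+O\big(\sigma\max_j\lambda_j^i\big).
\end{aligned}\tag{11}$$

*Step 2: their profiles.* Let $\iota_j(z,y)=\log(p_j^z(y)/p_j(y))$, and write $\iota_j$ for its value at $(Z,Y_{x_j})$. We claim that, for $i\ge1$,
$$\lambda_j^{i+1}\le2P(\iota_j>t_i-3i)+2^{-i}.\tag{12}$$

Fix $j$ and $y$ with $p_j(y)>0$, and hold the matrices from Lemma 7 fixed. The list of $(j,y)$ entries of $\bar D_i$ is then a linear image of the corresponding list for $D_0$. The map consists of $i$ averaging steps and $i-1$ applications of matrices $T_j$.

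Each step preserves the mean and does not increase the mean absolute value. On a list of mean zero, the $l$th averaging step divides the mean square by $2^{k_l}$. A matrix $T_j$ at most doubles the mean square, because
$$\sum_b\Big(\sum_aT_j(a,b)v_a\Big)^2\le2\sum_{a,b}T_j(a,b)v_a^2=2\sum_av_a^2.$$

Split $p_j^z(y)$, as a function of $z$, according to whether $\iota_j(z,y)>t_i-3i$, and center both parts. They sum to $p_j^z(y)-p_j(y)$. The first part has mean absolute value at most $2P(Y_{x_j}=y,\ \iota_j>t_i-3i)$, and so does its image. The second has mean square at most $2^{t_i-3i}p_j(y)^2$, so its image has mean square at most $2^{-2i}p_j(y)^2$. Summing the mean absolute values over $y$ proves (12).

*Step 3: the common budget.* Put $\xi_j=\iota_j^+/(1-3/\rho^2)$. By (10) and (12),
$$\lambda_j^{i+1}\le2P(t_i\le\xi_j)+2^{-i},$$
and this also holds for $i=0$. Applying (10) at the last index with $t_i\le\xi_j$ gives
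$$\sum_{i\ge0}k_{i+1}\mathbf 1[t_i\le\xi_j]\le(1+1/\rho)\,\xi_j+\rho^2.$$
Also $\sum_ik_{i+1}2^{-i}=O(\rho^2)$, since $\rho\ge2$.

The inequality $v\log(1/v)\le1$ on $[0,1]$ gives $E\iota_j^-\le1$, and hence $E\iota_j^+\le I+1$. Since $I\le\rho^3$, every $j$ satisfies
$$\sum_{i\ge1}k_i\lambda_j^i\le J:=\frac{2(1+1/\rho)(I+1)}{1-3/\rho^2}+O(\rho^2)=2I+O(\rho^2).$$
In particular, $\max_j\lambda_j^i\le J/k_i$.

*Step 4: summation.* Sum (11) over $i\le M$, and apply Lemma 10 and (10):
$$|\operatorname{avg}\Phi(D_0)-\operatorname{avg}\Phi(D_M)|\le\sigma J\Big(\frac14+O(1/\rho)\Big)=\sigma\Big(\frac I2+O(\rho^2)\Big).$$
The arrays in $D_M$ have norm at most $J/k_{M+1}$, so $\operatorname{avg}\Phi(D_M)\to0$ as $M\to\infty$. By (6),
$$U-U_Z\le|\operatorname{avg}\Phi(D_0)|+O(\sigma)\le\sigma\Big(\frac I2+O(1+I^{2/3})\Big).$$
Section 5.1 supplies the examples with $U-U_Z=\sigma I/2$. □

### 8.4 Proof of Corollary 4

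*Proof.* Take a population with marginals $p$ that attains $L$, and let $Z$ be its response type. Then $U_Z=L$ and $I(Z;Y_{x_j})=H(Y_{x_j})$, so Theorem 3 gives the inequality. In Section 5.1, $U-L=\sigma H/2$ for arbitrarily large $H$, so the coefficient is optimal. □
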